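\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\area}{\mathcal{A}}
\newcommand{\crit}{\mathcal{C}}
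\newcommand{\tri}{\mathsf{T}}
\newcommand{\op}{{\rm op}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\DP}{D_{\rm PCF}}
\newcommand{\DC}{D_{\rm CF}}
\newcommand{\DT}{D_{\rm TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{How much does the path characteristic function see?\\ A dimension-free formula for the trained PCF distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The path characteristic function (PCF) was brought into generative modelling to capture temporal dependence that the ordinary characteristic function misses. It is known to separate laws, but not by how much. We determine, up to universal constants, the distance achieved by the best PCF discriminator of any matrix order between any two Gaussian processes with square-integrable velocity. This covers Gaussian time series of every length and dimension, with no stationarity or mixing assumption. The formula splits the whitened covariance difference into a causal part, measured in operator norm, and a remainder, measured in Hilbert--Schmidt norm. The upper bound rests on a comparison inequality for averaged unitary evolutions, proved by complexifying the covariance and applying the Schwarz lemma. The lower bound shows that discriminators built from L\'evy areas are optimal. For well-conditioned series of $N$ increments whose individual laws agree, the PCF improves on the ordinary characteristic function by a factor of order at most $\log N$, and this is sharp. We also prove a counterpart for non-Gaussian series with finite memory: the PCF adds up evidence over time about the laws of single steps, but not about longer-range dependence.
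\end{abstract}

\section{Introduction}
An adversarial generative model is corrected only for errors that its discriminator detects. Discriminators based on the characteristic function (CF) are bounded and separate laws on $\R^d$ (\cite{ansari}). For sequential data, Lou, Li and Ni \cite{pcfgan} replaced the CF with the \emph{path characteristic function (PCF)} of Chevyrev and Lyons \cite{cl}, the expectation of a time-ordered product of unitary matrices driven by the path. Their reason was that the CF handles temporal dependence poorly and degrades as the sampling frequency grows.

The theory in \cite{pcfgan} does not test this reason. Boundedness, differentiability and separation of laws hold for the CF too. The question is quantitative: \emph{how large a gap can a fully trained PCF discriminator open between two laws, and how does it compare with the gap opened by the CF?} The PCF has no closed form for general Gaussian processes, and training ranges over non-commuting matrices of unbounded size and norm.

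We answer the question for Gaussian processes. Whiten the two laws by their average covariance. Let $\delta$ be the distance between the whitened means, and $K$ the difference between the whitened covariances. With universal constants,
\begin{align*}
\text{trained CF distance}&\ \asymp\ \min\big\{1,\ \delta+\|K\|_\op\big\},\\
\text{trained PCF distance}&\ \asymp\ \min\Big\{1,\ \delta+\inf_{A\text{ causal}}\big(\|A\|_\op+\|K-A-A^*\|_\HS\big)\Big\},\\
\text{total variation distance}&\ \asymp\ \min\big\{1,\ \delta+\|K\|_\HS\big\}.
\end{align*}
The first line is elementary and the third is known. The second is our main theorem. For a time series, ``causal'' means strictly block triangular before whitening.

The formula shows that the PCF is very strong in one respect and limited in another. A change of size $\epsilon$ in the variance of each of $N$ independent increments is amplified to $\epsilon\sqrt N$, as it is by total variation. A correlation of size $\epsilon$ between neighbouring increments is not amplified at all, whatever matrices are used.

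The contributions of this paper are:
\begin{itemize}
\item a Gaussian comparison inequality for the PCF that is uniform in the order and norm of the matrices, the dimension of the path and the number of observations (Theorem~\ref{thm:comparison});
\item the two-sided formula above, together with near-optimal discriminators (Theorem~\ref{thm:main});
\item the sharp factor $\log N$ by which the PCF can outperform the CF on dependence between well-conditioned increments (Corollary~\ref{cor:conditioned} and Example~\ref{ex:jump}); and
\item a corresponding theorem for non-Gaussian series with finite memory, which also covers embeddings with a finite receptive field (Theorem~\ref{thm:memory}).
\end{itemize}

\textbf{Related work}. The PCF determines the law of the signature \cite{cl}, and a distance built from it metrises weak convergence on compact sets of time-augmented paths \cite{pcfgan}. Later work restricts the matrices needed to determine a law \cite{restricted} and extends the construction to filtrations \cite{highrank}. Liu, Lyu and Ni \cite{derivatives} study derivatives of the PCF, and report an experiment in which related features detect temporal dependence better than PCF baselines. We know of no earlier two-sided estimate of the trained distance. The model for our formula is the estimate of total variation between Gaussian measures in \cite{barsov,dmr,arbas}.

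That Gaussian quantum noise acts on a system only through its complex two-point function goes back to Feynman and Vernon \cite{fv}, and our complexification uses this fact. Stability under changes of that function is studied in \cite{mascherpa,liulu,huang}. Those works estimate physical observables, which are different quantities, and their bounds grow with time and coupling strength. For two time steps, our comparison inequality is close to Gebelein's theorem on maximal correlation \cite{gebelein}. The logarithmic growth of triangular truncation is classical \cite{kp}.

The closest precedent for a bound independent of length and matrix size is due to Golowich and Vadhan \cite{gv}, following \cite{cpt}. They show that permutation branching programs distinguish a $\lambda$-expander walk from independent samples only to order $\lambda$, in $\ell^2$ norm. Theorem~\ref{thm:memory} compares two dependent laws, neither of which need be close to independent. Its energy argument is in the spirit of the weight lemma of \cite{brry}.

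\section{Preliminaries}
We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Subscripts list any parameters on which $c$ may depend. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|_\op$, $\|\cdot\|_\HS$ and $\|\cdot\|_{\tr}$. Complex inner products are linear in the second argument.

\subsection{Characteristic function distance between random paths}
Let $H=L^2([0,1];\R^d)$. Our paths $\bx:[0,1]\to\R^d$ start at $0$ and are absolutely continuous, with velocity $\dot\bx\in H$. A time series on a grid $0=t_0<\dots<t_N=1$ is identified with its linear interpolation. A random path $\bX$ is \emph{Gaussian} if $\dot\bX$ is a Gaussian vector in $H$. Define
\[
\DC(\bX,\bY)=\sup_{\xi\in H}\Big|\E e^{i\langle\xi,\dot\bX\rangle}-\E e^{i\langle\xi,\dot\bY\rangle}\Big|,
\qquad
\DT(\bX,\bY)=\sup_{|f|\le1}\big|\E f(\bX)-\E f(\bY)\big|.
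\]
For time series, $\DC$ is the CF distance between the flattened series, maximised over the distribution of frequencies.

\subsection{Unitary feature and the trained PCF distance}
Let $\mathfrak u(m)$ be the space of skew-Hermitian $m\times m$ matrices, and let $M\in\LL(\R^{1+d},\mathfrak u(m))$ be a linear map. Following \cite{pcfgan}, the \emph{unitary feature} of the time-augmented path is $\UU_M(\bx)=y_1$, where
\begin{equation}\label{eq:dev}
\dot y_t=y_t\,M(1,\dot\bx_t),\qquad y_0=I_m .
\end{equation}
For a time series with increments $x_1,\dots,x_N$, it equals $\prod_{j=1}^N\exp M(t_j-t_{j-1},x_j)$. The PCF is $\Phi_\bX(M)=\E\,\UU_M(\bX)$.

\begin{definition}
The \emph{trained PCF distance} is
\[
\DP(\bX,\bY)=\sup_{m\ge1}\ \sup_{M\in\LL(\R^{1+d},\mathfrak u(m))}\big\|\Phi_\bX(M)-\Phi_\bY(M)\big\|_\op .
\]
\end{definition}

We have $\DC\le\DP\le\DT\le2$; see Lemma~\ref{lem:clock} for the first inequality.

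\begin{remark}
The loss in \cite{pcfgan} is ${\rm PCFD}_{\mathcal M}=(\E_{M\sim\mathcal M}\|\Phi_\bX(M)-\Phi_\bY(M)\|_\HS^2)^{1/2}$, where the law $\mathcal M$ on maps of order $m$ is trained. Its scale is $\|I_m\|_\HS=\sqrt m$, and the operator norm removes this factor. Every $\mathcal M$ satisfies ${\rm PCFD}_{\mathcal M}\le\sqrt m\,\DP$, while $\sup_{m,\mathcal M}{\rm PCFD}_{\mathcal M}\ge\DP$.
\end{remark}

\section{Trained PCF distance between Gaussian processes}\label{sec:gaussian}

\subsection{A causal norm on covariance differences}
Let $\bX,\bY$ be Gaussian paths whose velocities have means $\mu_0,\mu_1$ and covariance operators $C_0,C_1$. Put
\[
C=\tfrac12(C_0+C_1),\qquad S=C^{1/2},\qquad H_0=\overline{S(H)}.
\]
Operators on $H_0$ are extended by zero to $H$. Since $|\langle\xi,(C_1-C_0)\xi\rangle|\le2\|S\xi\|^2$, there is a unique symmetric operator $K$ on $H_0$ with
\[
C_1-C_0=SKS,\qquad\text{and}\qquad\|K\|_\op\le2 .
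\]
Let $\delta=\sup\{\langle\xi,\mu_1-\mu_0\rangle:\|S\xi\|\le1\}\in[0,\infty]$. When $\delta$ is finite, $\mu_1-\mu_0=Sh$ for some $h\in H_0$ with $\|h\|=\delta$.

A Hilbert--Schmidt operator $L$ on $H$ has a matrix-valued kernel, with $\langle\xi,L\eta\rangle=\iint\xi_s\cdot L(s,t)\eta_t\,\dd s\,\dd t$. Its \emph{triangular truncation} $\tri L$ has kernel $L(s,t)\mathbf 1_{s<t}$.

\begin{definition}
A bounded operator $A$ on $H_0$ is \emph{causal} if $\tri(SAS)=SAS$. The \emph{causal norm} of $K$ is
\[
\|K\|_\triangle=\inf_{A\text{ causal}}\big(\|A\|_\op+\|K-A-A^*\|_\HS\big)\in[0,\infty].
\]
\end{definition}

Clearly $\frac12\|K\|_\op\le\|K\|_\triangle\le\|K\|_\HS$.

\subsection{A comparison inequality and the two-sided formula}
The proofs for this section are in Appendix~\ref{app:gaussian}. The first result says that the PCF sees a causal perturbation only through its operator norm.

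\begin{theorem}[Comparison inequality]\label{thm:comparison}
Let $C=S^2$ be a covariance operator on $H$, with $S\ge0$, and let $A$ be causal with $\|A\|_\op\le1$. Let $\bX_\pm$ be centred Gaussian paths with velocity covariances $S\big(I\pm\frac12(A+A^*)\big)S$. Then, for every $m$ and every $M$,
\[
\big\|\Phi_{\bX_+}(M)-\Phi_{\bX_-}(M)\big\|_\op\le2\|A\|_\op .
\]
\end{theorem}

The proof considers $S(I+zA+\bar zA^*)S$ for complex $z$. This is in general the covariance of a quantum noise, and not of a real process. The corresponding PCF is still a contraction. Time ordering samples only the half $s<t$ of the kernel, where $\bar z$ does not appear, so this PCF is holomorphic in $z$. The Schwarz lemma then gives the bound.

To describe the best discriminators, define for $\xi,\eta\in H$ the weighted \emph{L\'evy area}
\[
\area_{\xi,\eta}(\bx)=\iint_{s<t}\big[(\xi_s\cdot\dot\bx_s)(\eta_t\cdot\dot\bx_t)-(\eta_s\cdot\dot\bx_s)(\xi_t\cdot\dot\bx_t)\big]\,\dd s\,\dd t .
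\]
Let $\mathbf Z$ be the centred Gaussian path with velocity covariance $C$. Call a finite sum $\area=\sum_k\area_{\xi_k,\eta_k}$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
\sum_k\big(\|S\xi_k\|^2+\|S\eta_k\|^2\big)\le1\qquad\text{and}\qquad\Var\area(\mathbf Z)\le1 .
\end{equation}
Let $\Lambda$ be the supremum of $|\E\area(\bY-\E\bY)-\E\area(\bX-\E\bX)|$ over admissible $\area$.

\begin{theorem}[Two-sided formula]\label{thm:main}
For every $d$ and all Gaussian paths $\bX,\bY$,
\[
\frac1{700}\min\big\{1,\ \delta+\|K\|_\triangle\big\}\ \le\ \DP(\bX,\bY)\ \le\ 4\min\big\{1,\ \delta+\|K\|_\triangle\big\}.
\]
Moreover, $\DC(\bX,\bY)\asymp\min\{1,\delta+\|K\|_\op\}$ and
\[
\DP(\bX,\bY)\asymp\DC(\bX,\bY)+\min\{1,\Lambda\}.
\]
\end{theorem}

Thus, on Gaussian data, L\'evy areas account for everything that non-commutativity adds, up to a constant factor.

\subsection{Computing the distance for time series}
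Let $\bX,\bY$ be Gaussian time series on a common grid. Let their increment vectors in $\R^{Nd}$ have means $\mathsf m_0,\mathsf m_1$ and covariances $\Sigma_0,\Sigma_1$, and suppose that $\Sigma=\frac12(\Sigma_0+\Sigma_1)$ is invertible. Then $H_0$ is the space of step functions. A kernel that is constant on grid rectangles is supported in $\{s<t\}$ exactly when its matrix is strictly upper triangular in $d\times d$ blocks. Rescaling increments to velocities changes the whitened matrices only by an orthogonal conjugation. Hence $\delta=|\Sigma^{-1/2}(\mathsf m_1-\mathsf m_0)|$ and
\begin{equation}\label{eq:matrix}
\|K\|_\triangle=\min_L\Big(\big\|\Sigma^{-1/2}L\Sigma^{-1/2}\big\|_\op+\big\|\Sigma^{-1/2}(\Sigma_1-\Sigma_0-L-L^\top)\Sigma^{-1/2}\big\|_\HS\Big),
\end{equation}
where $L$ ranges over strictly block upper triangular matrices. So a finite convex problem gives the value of the discriminator's training problem up to a constant factor.

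For a matrix, let $\diag$ and $\tri$ denote its block diagonal and strictly block upper triangular parts.

\begin{corollary}[Well-conditioned increments]\label{cor:conditioned}
If the eigenvalues of $\Sigma$ lie in $[\kappa,1/\kappa]$, then
\[
\DP(\bX,\bY)\asymp_\kappa\min\big\{1,\ |\mathsf m_1-\mathsf m_0|+\|\diag(\Sigma_1-\Sigma_0)\|_\HS+\|\tri(\Sigma_1-\Sigma_0)\|_\op\big\}.
\]
If, in addition, each increment of $\bX$ has the same law as the corresponding increment of $\bY$, then
\[
\DC(\bX,\bY)\le\DP(\bX,\bY)\lesssim_\kappa\log(2N)\,\DC(\bX,\bY).
\]
\end{corollary}

\section{Trained PCF distance for time series with finite memory}\label{sec:memory}
The distinction between single steps and longer-range dependence is not special to Gaussian laws.

Fix a probability space $(\mathcal Z,\nu)$, integers $N>r\ge1$, and $\kappa\in(0,1)$. A law of $(Z_1,\dots,Z_N)\in\mathcal Z^N$ is \emph{$(r,\kappa)$-regular} if it is Markov of order $r$ and every block of $r+1$ consecutive coordinates has a density with values in $[\kappa,1/\kappa]$ with respect to $\nu^{\otimes(r+1)}$. Homogeneity in time is not required. We extend the sequence to $t\le0$ and $t>N$ by independent coordinates with law $\nu$, which preserves both properties.

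Let $\PP,\QQ$ be two such laws, and let $p_t^{(k)},q_t^{(k)}$ be the densities of $(Z_{t-k},\dots,Z_t)$ under them. For $0\le\ell\le r$, set
\[
\alpha_\ell=\Big(\sum_{t=1}^N\big\|p_t^{(\ell)}-q_t^{(\ell)}\big\|_{L^2}^2\Big)^{1/2},
\qquad
\omega=\max_{1\le t\le N}\big\|p_t^{(r)}-q_t^{(r)}\big\|_{L^\infty}.
\]
Note that $\alpha_\ell$ involves a sum over time and $\omega$ only a maximum.

\begin{theorem}[Finite memory]\label{thm:memory}
Let $\PP,\QQ$ be $(r,\kappa)$-regular.
\begin{enumerate}
\item[(i)] If each $U_t$ is a measurable function of $(Z_{t-\ell},\dots,Z_t)$ with values in $U(m)$, then
\[
\big\|\E_\PP[U_1\cdots U_N]-\E_\QQ[U_1\cdots U_N]\big\|_\op\lesssim_{r,\kappa}\alpha_\ell+\omega .
\]
\item[(ii)] Suppose that $\mathcal Z\subset\R^d$ is finite and $\nu$ is uniform. If $\PP,\QQ$ are the laws of the increments of time series $\bX,\bY$ on a common grid, then
\[
\DP(\bX,\bY)\asymp_{r,\kappa,|\mathcal Z|}\min\{1,\ \alpha_0+\omega\}.
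\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:memory}. Part (i) bounds $\DP$ with $\ell=0$ when the $Z_t$ are the increments, and with $\ell=1$ when they are the values of the series. If the PCF is applied after an embedding whose output at each time depends on the last $k\le r$ values, it applies with $\ell=k$, uniformly over such embeddings.

For instance, take two distinct stationary regular chains whose $(\ell+1)$-block laws agree. By the ergodic theorem, $\DT\to2$ as $N\to\infty$. The gap in (i) remains $O_{r,\kappa}(\omega)$ for all $N$ and $m$.

\section{Examples}\label{sec:examples}
All series in this section are centred, Gaussian and one-dimensional, with $N\ge2$ steps. Table~\ref{tab:examples} gives the three distances. The calculations are in Appendix~\ref{app:examples}.

\begin{example}[Fractional Brownian motion]\label{ex:fbm}
Sample Brownian motion, and fractional Brownian motion with Hurst index $\frac12+\epsilon$, at the times $j/N$. Assume that $|\epsilon|\log N$ is below a small universal constant. We compare the series (a) as they are, and (b) after rescaling the second so that the increments have equal variance.
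\end{example}

\begin{example}[A jump in the spectrum]\label{ex:jump}
Let $\Sigma_0=I$ and $\Sigma_1=I+\epsilon B$, with $0<\epsilon\le\frac14$. Here $B_{jj}=0$ and $B_{jk}=\sin(\frac\pi2|j-k|)/|j-k|$ for $j\ne k$.
\end{example}

\begin{example}[Correlation at one lag]\label{ex:lag}
Let the \emph{values} $X_1,\dots,X_N$ be independent standard normal variables. Let $Y_1,\dots,Y_N$ have unit variance, correlation $\epsilon\in(0,\frac14]$ at lag $k\le N/2$, and no other correlation.
\end{example}

\begin{table}[h]
\centering
\caption{The three distances, up to universal constants. Each entry is to be capped at $1$.}\label{tab:examples}
\vspace{0.2cm}
\begin{tabular}{lccc}
\toprule
\textit{Pair of laws} & $\DC$ & $\DP$ & $\DT$\\
\midrule
Fractional Brownian motion (a) & $|\epsilon|\log N$ & $|\epsilon|\sqrt N\log N$ & $|\epsilon|\sqrt N\log N$\\
Fractional Brownian motion (b) & $|\epsilon|\log N$ & $|\epsilon|\log N$ & $|\epsilon|\sqrt N$\\
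Jump in the spectrum & $\epsilon$ & $\epsilon\log N$ & $\epsilon\sqrt N$\\
Correlation at lag $1$ & $\epsilon$ & $\epsilon\sqrt N$ & $\epsilon\sqrt N$\\
Correlation at lag $k\ge2$ & $\epsilon$ & $\epsilon$ & $\epsilon\sqrt N$\\
\bottomrule
\end{tabular}
\end{table}

Testing Brownian against fractional Brownian motion is the experiment used in \cite{pcfgan} to show the advantage of the PCF over the CF. The first row confirms a gain of $\sqrt N$ in the population distance, which no bounded discriminator can improve. The second row shows that this gain comes from the variance of single increments. The third row shows that the logarithm in Corollary~\ref{cor:conditioned} is needed. By the last two rows, the PCF is as strong as total variation at lag one, and no stronger than the CF at lag two.

\section{Conclusion \& Broader impact}
\textbf{Conclusion.} The trained PCF distance between Gaussian processes is given, up to universal constants, by the mean difference and the causal norm of the covariance difference. For well-conditioned Gaussian increments and for regular finite-memory increments, discrepancies in the laws of single steps add up in $\ell^2$ over time. Discrepancies in the dependence between steps do not.

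\textbf{Limitation and future work.} The upper bounds hold at every matrix order, but the lower bounds let the order grow. The value of the training problem at a given order is not determined here. Our results concern the size of the population loss, and a test with many samples can exploit a small gap. Embeddings with unbounded memory, such as the LSTM in \cite{pcfgan}, are not covered by Theorem~\ref{thm:memory}.

\textbf{Broader impact.} A small PCF loss on raw data does not certify that a generator reproduces temporal dependence, even for Gaussian data and a perfectly trained discriminator. This gives a reason for the sequential embedding in PCF-GAN beyond computational cost: larger matrices cannot replace it.

\newpage
\appendix

Appendix~\ref{app:prelim} constructs the discriminators that we use and records standard Gaussian estimates. Appendix~\ref{app:gaussian} proves the results of \S\ref{sec:gaussian}, and Appendix~\ref{app:memory} proves Theorem~\ref{thm:memory}. Appendix~\ref{app:examples} verifies Table~\ref{tab:examples}.

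\section{Preliminaries}\label{app:prelim}

\subsection{Critics generated by unitary features}
Suppose that $\dot y=yG$ and $\dot y'=y'G'$, with $y_0=y_0'=I$ and integrable skew-Hermitian $G,G'$. Differentiating $y'y^*$ gives
\begin{equation}\label{eq:stability}
\|y_1-y_1'\|_\op\le\int_0^1\|G_t-G_t'\|_\op\,\dd t .
\end{equation}

Let $\crit$ be the smallest class of functions on paths that is closed under pointwise limits of sequences and contains all coefficients $\langle u,\UU_M(\cdot)v\rangle$ with $|u|,|v|\le1$. We call its members \emph{critics}. By dominated convergence,
\[
|\E f(\bX)-\E f(\bY)|\le\DP(\bX,\bY)\qquad\text{for all }f\in\crit .
\]
Since $\UU_{M\otimes I+I\otimes M'}=\UU_M\otimes\UU_{M'}$, a product of coefficients is a coefficient. Taking limits in one factor at a time shows that $\crit$ is closed under products.

The time channel lets $M$ vary in time. The proof uses the clock construction of Floquet theory (\cite{shirley,howland}).

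\begin{lemma}[Time-dependent maps]\label{lem:clock}
Let $t\mapsto M_t\in\LL(\R^{1+d},\mathfrak u(m))$ be square integrable, and let $y$ solve \eqref{eq:dev} with $M_t$ in place of $M$. Then $\bx\mapsto\langle u,y_1v\rangle$ is a critic for $|u|,|v|\le1$. Consequently $\DC\le\DP$, and $\DP$ is unchanged when the same deterministic path is added to $\bX$ and $\bY$.
\end{lemma}

\begin{proof}
By \eqref{eq:stability}, we may assume that $t\mapsto M_t$ is a trigonometric polynomial of period $1$. On $L^2(\R/\mathbb Z;\CC^m)$, let $\mathbf M(a)$ be multiplication by $\theta\mapsto M_\theta(a)$. Let $\Pi_k$ be the projection onto frequencies in $[-k,k]$. On its finite-dimensional range, define the skew-Hermitian operators
\[
M^{(k)}(\tau,x)=\Pi_k\big(\tau\,\partial_\theta+\mathbf M(\tau,x)\big)\Pi_k .
\]
Let $y^{(k)}$ solve \eqref{eq:dev} for $M^{(k)}$. Then $w_t=y^{(k)}_te^{-t\partial_\theta}$ solves $\dot w_t=w_t\Pi_k\mathbf G_t\Pi_k$, where $\mathbf G_t$ is multiplication by $M_{\theta+t}(1,\dot\bx_t)$. Also $w_1=\UU_{M^{(k)}}(\bx)$, because $e^{-\partial_\theta}=I$.

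As $k\to\infty$, we have $\Pi_k\mathbf G_t\Pi_k\to\mathbf G_t$ strongly, with an integrable bound on the norms. By dominated convergence in the series of iterated integrals, every scalar trigonometric polynomial $\varphi$ of unit $L^2$ norm satisfies
\[
\big\langle\varphi u,\UU_{M^{(k)}}(\bx)\varphi v\big\rangle\longrightarrow\int_0^1|\varphi(\theta)|^2\langle u,y_1^\theta v\rangle\,\dd\theta ,
\]
where $y^\theta$ is the solution for $t\mapsto M_{\theta+t}$. By \eqref{eq:stability}, $y_1^\theta$ is continuous in $\theta$. Letting $|\varphi|^2$ run through the Fej\'er kernels proves the first claim.

For the consequences, take $M_t(\tau,x)=i\,\xi_t\cdot x$, and then $M_t(\tau,x)=M(\tau,x+\tau h_t)$ with $h\in H$.
\end{proof}

\begin{lemma}[Area critics]\label{lem:area}
For $\xi,\eta\in H$, the function
$\exp\big(-\tfrac12\langle\xi,\dot\bx\rangle^2-\tfrac12\langle\eta,\dot\bx\rangle^2-i\area_{\xi,\eta}(\bx)\big)$
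is a critic.
\end{lemma}

\begin{proof}
Put $g_t=(\xi_t+i\eta_t)\cdot\dot\bx_t$ and $q=\iint_{s<t}\bar g_sg_t\,\dd s\,\dd t$. The function in question is $e^{-q}$. Apply Lemma~\ref{lem:clock} with
\[
M_t(1,\dot\bx_t)=\frac1{\sqrt k}\begin{pmatrix}0&-\bar g_t\\ g_t&0\end{pmatrix}.
\]
For fixed $\bx$, the $(1,1)$ entry of $y_1$ is $1-q/k+O(k^{-2})$. Its $k$-th power is a critic and tends to $e^{-q}$.
\end{proof}

\subsection{Weyl operators}
We use the following standard fact (\cite[\S20]{partha}). On the symmetric Fock space over $\CC^n$ there are a unit vector $\Omega$ and a strongly continuous family of unitary operators $W(h)$, $h\in\CC^n$, such that
\[
W(h)W(h')=e^{-i\,{\rm Im}\langle h,h'\rangle}W(h+h'),\qquad\langle\Omega,W(h)\Omega\rangle=e^{-|h|^2/2}.
\]
It follows that
\begin{equation}\label{eq:weyl}
\langle\Omega,W(h_1)\cdots W(h_k)\Omega\rangle=\exp\Big(-\frac12\sum_j|h_j|^2-\sum_{j<j'}\langle h_j,h_{j'}\rangle\Big).
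\end{equation}

\subsection{Gaussian estimates}
\begin{lemma}\label{lem:cf}
In the notation of \S\ref{sec:gaussian},
\[
\|K\|_\op\le4\DC,\qquad\min\{1,\delta\}\le2\DC,\qquad\DC\le2\min\{1,\delta+\|K\|_\op\}.
\]
\end{lemma}

\begin{proof}
Fix $\xi$. Write $v=\|S\xi\|^2$, $vk=\langle S\xi,KS\xi\rangle$ with $|k|\le\|K\|_\op$, and $b=\langle\xi,\mu_1-\mu_0\rangle$. The two characteristic functions at $\xi$ have moduli $e^{-v/2\pm vk/4}$, and their phases differ by $b$. The distance between them is therefore
\[
2e^{-v/2}\big(\sinh^2(vk/4)+\sin^2(b/2)\big)^{1/2}.
\]
This is at least $|k|/4$ when $v=1$, and at least $b/2$ when $v\le1$ and $0\le b\le1$. The first two bounds follow. If $\|K\|_\op\le1$ and $\delta<\infty$, it is at most $\frac12v|k|e^{-v/4}+\delta\sqrt v\,e^{-v/2}\le\|K\|_\op+\delta$. Since $\DC\le2$, the third bound follows.
\end{proof}

\begin{lemma}\label{lem:tv}
Let $R,R'$ be bounded symmetric operators on $H_0$ with $R'\ge\frac12I$ and $\|R-R'\|_\HS\le\frac14$, and let $h\in H_0$. Then
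\[
\DT\big(\mathcal N(Sh,SRS),\mathcal N(0,SR'S)\big)\le2\|R-R'\|_\HS+2\|h\| .
\]
\end{lemma}

\begin{proof}
First let $H_0$ be finite-dimensional. The eigenvalues $\lambda_j$ of $R'^{-1/2}(R-R')R'^{-1/2}$ lie in $[-\frac12,\frac12]$, so $\lambda_j-\log(1+\lambda_j)\le\lambda_j^2$. Pinsker's inequality and the formula for Gaussian relative entropy give
\[
\DT^2\le\sum_j\big(\lambda_j-\log(1+\lambda_j)\big)+\|R'^{-1/2}h\|^2\le4\|R-R'\|_\HS^2+2\|h\|^2 .
\]
In general, apply this to the projections onto the first $n$ eigenvectors of $S$. These generate the Borel $\sigma$-field of $H_0$, so their total variation distances increase to the full one.
\end{proof}

\section{Trained PCF distance between Gaussian processes}\label{app:gaussian}

\subsection{Comparison inequality}
We begin in discrete time, where the factors may be arbitrary contractions.

\begin{proposition}\label{prop:schwarz}
Let $\Sigma,L$ be real $nd\times nd$ matrices, with $\Sigma$ symmetric and $L$ strictly block upper triangular. Let $\varrho\ge\frac12$, and suppose that
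\[
\Gamma(z):=\Sigma+zL+\bar zL^\top\ge0\qquad\text{for all complex }|z|\le\varrho .
\]
Let $V_1,\dots,V_n:\R^d\to\CC^{m\times m}$ be continuous, with $\|V_j(x)\|_\op\le1$ for all $x$. Write $\E_\pm$ for expectation over $(x_1,\dots,x_n)\sim\mathcal N(0,\Gamma(\pm\frac12))$. Then
\[
\big\|\E_+[V_1(x_1)\cdots V_n(x_n)]-\E_-[V_1(x_1)\cdots V_n(x_n)]\big\|_\op\le1/\varrho .
\]
\end{proposition}

\begin{proof}
Cut off $V_j$ inside a large cube, extend it periodically and take Fej\'er means. This exhibits $V_j$ as a pointwise limit of trigonometric polynomials of norm at most $1$. So we may assume that $V_j(x)=\sum_\xi a_j(\xi)e^{i\xi\cdot x}$ is a finite sum. Define the entire matrix-valued function
\[
F(z)=\sum_{\boldsymbol\xi=(\xi_1,\dots,\xi_n)}a_1(\xi_1)\cdots a_n(\xi_n)\exp\Big(-\tfrac12\boldsymbol\xi^\top\Sigma\boldsymbol\xi-z\,\boldsymbol\xi^\top L\boldsymbol\xi\Big).
\]
The two expectations in the statement are $F(\frac12)$ and $F(-\frac12)$.

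We claim that $\|F(z)\|_\op\le1$ for $|z|\le\varrho$. Fix such a $z$. Let $\iota_j:\R^d\to\CC^{nd}$ be the inclusion as the $j$-th block, and put $h_j(\xi)=\Gamma(z)^{1/2}\iota_j\xi$. Since $L$ is strictly triangular,
\[
\langle h_j(\xi),h_j(\eta)\rangle=\xi^\top\Sigma_{jj}\eta,\qquad
\langle h_j(\xi),h_k(\eta)\rangle=\xi^\top(\Sigma_{jk}+zL_{jk})\eta\quad(j<k).
\]
The first quantity is real. Hence $\xi\mapsto W(h_j(\xi))$ is a strongly continuous unitary representation of $\R^d$. By the spectral theorem, it equals $\int e^{i\xi\cdot x}\,\mathsf E_j(\dd x)$ for a projection-valued measure $\mathsf E_j$. Therefore
\[
\widehat V_j:=\sum_\xi a_j(\xi)\otimes W(h_j(\xi))=\int V_j(x)\otimes\mathsf E_j(\dd x)
\]
has norm at most $1$. By \eqref{eq:weyl},
\[
\langle u,F(z)v\rangle=\big\langle u\otimes\Omega,\ \widehat V_1\cdots\widehat V_n(v\otimes\Omega)\big\rangle,
\]
and the claim follows.

For unit vectors $u,v$, the holomorphic function $\langle u,(F(z)-F(-z))v\rangle$ vanishes at $0$ and has modulus at most $2$ on $|z|\le\varrho$. By the Schwarz lemma, its modulus at $z=\frac12$ is at most $1/\varrho$.
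\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
We may assume $A\ne0$. Put $L=SAS$ and $\varrho=1/(2\|A\|_\op)\ge\frac12$. Then $C+zL+\bar zL^*\ge0$ on the complexification of $H$ whenever $|z|\le\varrho$.

Let $\Pi_n$ be the projection onto step functions on the uniform grid of mesh $1/n$. Since $L=\tri L$, we have $\Pi_nL\Pi_n=L_n+B_n$, with $L_n$ strictly block upper triangular and $B_n$ block diagonal. The number $\beta_n=\|B_n\|_\op$ is at most the $L^2$ norm of the kernel of $L$ on the union of the diagonal squares. Thus $\beta_n\to0$. Set $\Sigma_n=\Pi_nC\Pi_n+2\varrho\beta_n\Pi_n$. Then
\begin{equation}\label{eq:split}
\Sigma_n+zL_n+\bar zL_n^*=\Pi_n(C+zL+\bar zL^*)\Pi_n+\big(2\varrho\beta_n\Pi_n-zB_n-\bar zB_n^*\big),
\end{equation}
and both terms on the right are positive semidefinite for $|z|\le\varrho$.

Let $\bX_\pm^n$ be the centred Gaussian time series whose velocity covariance is \eqref{eq:split} at $z=\pm\frac12$. Its unitary feature is the product of the matrices $V(x_j)$ over the increments $x_j$, where $V(x)=\exp M(1/n,x)$. Proposition~\ref{prop:schwarz} gives
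\[
\|\Phi_{\bX^n_+}(M)-\Phi_{\bX^n_-}(M)\|_\op\le1/\varrho=2\|A\|_\op .
\]

It remains to let $n\to\infty$ with $M$ fixed. By \eqref{eq:split}, $\dot\bX_\pm^n$ has the law of $\Pi_n\dot\bX_\pm+\zeta$. Here $\zeta$ is an independent centred Gaussian step function whose covariance is block diagonal and at most $4\varrho\beta_n\Pi_n$. Its integrals $\zeta_1,\dots,\zeta_n$ over the grid intervals are independent, and
\[
\sum_j\E|\zeta_j|^2=\frac1n\E\|\zeta\|^2\le4\varrho\beta_nd\longrightarrow0 .
\]
By Duhamel's formula and unitarity, the second derivative of $s\mapsto V(x+s\zeta_j)$ has norm at most $\|M(0,\zeta_j)\|_\op^2$. Since $\zeta_j$ is centred,
\[
\|\E V(x+\zeta_j)-V(x)\|_\op\le\tfrac12\E\|M(0,\zeta_j)\|_\op^2 .
\]
Condition on $\bX_\pm$ and telescope the product. This shows that removing $\zeta$ changes the PCF by $o(1)$. Finally, $\Pi_n\dot\bX_\pm\to\dot\bX_\pm$ in $H$. By \eqref{eq:stability} and dominated convergence, $\Phi_{\bX_\pm^n}(M)\to\Phi_{\bX_\pm}(M)$.
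\end{proof}

\subsection{Duality with L\'evy areas}
\begin{lemma}\label{lem:duality}
$\|K\|_\triangle\le\frac12\|K\|_\op+3\Lambda$.
\end{lemma}

\begin{proof}
Call the right-hand side $\beta$, and assume that it is finite. Pair operators by $\langle B,B'\rangle=\tr(B^*B')$, and write $\xi\otimes\eta$ for the operator with kernel $\xi_s\eta_t^\top$. For a finite-rank operator $G$ on $H$, put
\[
Q_G=\tfrac12\big(\tri G+(\tri G)^*\big),\qquad\varphi(G)=\langle Q_G,C_1-C_0\rangle .
\]
We first show that
\begin{equation}\label{eq:functional}
|\varphi(G)|\le\beta\max\big\{\|SGS\|_{\tr},\ \|SQ_GS\|_\HS\big\}.
\end{equation}
By homogeneity, it suffices to prove $|\varphi(G)|\le\beta$ when the maximum is at most $1$. Split $G=G'+G''$ into its symmetric and antisymmetric parts. Both $SG'S$ and $SG''S$ have trace norm at most $1$. Since $Q_{G'}=\frac12G'$, we obtain
\[
|\varphi(G')|\le\tfrac12\|K\|_\op,\qquad\|SQ_{G''}S\|_\HS\le\tfrac32 .
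\]
Let $S_\varepsilon=(C+\varepsilon I)^{1/2}$, with $\varepsilon>0$ so small that $\|S_\varepsilon G''S_\varepsilon\|_{\tr}\le2$. The normal form of a real antisymmetric matrix gives a finite sum
\[
S_\varepsilon G''S_\varepsilon=\sum_k(a_k\otimes b_k-b_k\otimes a_k),\qquad\sum_k\big(\|a_k\|^2+\|b_k\|^2\big)\le2 .
\]
Put $\xi_k=S_\varepsilon^{-1}a_k$, $\eta_k=S_\varepsilon^{-1}b_k$ and $\area=\sum_k\area_{\xi_k,\eta_k}$. Then $\area(\bx)=\langle\dot\bx,Q_{G''}\dot\bx\rangle$. The sum in \eqref{eq:admissible} is at most $2$, and $\Var\area(\mathbf Z)=2\|SQ_{G''}S\|_\HS^2\le\frac92$. Hence $\area/3$ is admissible. As $\varphi(G'')$ is the difference of the expectations of $\area$ under the two centred laws, $|\varphi(G'')|\le3\Lambda$. This proves \eqref{eq:functional}.

By \eqref{eq:functional}, $\varphi$ is a well-defined functional of the pair $(SGS,SQ_GS)$, of norm at most $\beta$. These pairs lie in the product of the trace-class operators and the symmetric Hilbert--Schmidt operators on $H_0$, with the maximum norm. The Hahn--Banach theorem gives a bounded $A$ and a symmetric $E$ on $H_0$ with $\|A\|_\op+\|E\|_\HS\le\beta$ and
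\[
\varphi(G)=\langle SGS,A\rangle+\langle SQ_GS,E\rangle\qquad\text{for all finite-rank }G .
\]
For symmetric $B$ we have $\langle Q_G,B\rangle=\langle G,\tri B\rangle$. The last identity therefore says that $SAS=\tri\big(S(K-E)S\big)$. So $A$ is causal. Adding the adjoint gives $S(A+A^*)S=S(K-E)S$, that is, $E=K-A-A^*$.
\end{proof}

\subsection{Lower bound from area critics}
\begin{lemma}\label{lem:lower}
If $\bX,\bY$ are centred, then $\min\{1,\Lambda\}\le\max\{3\|K\|_\op,\ 43\,\DP(\bX,\bY)\}$.
\end{lemma}

\begin{proof}
Let $\area=\sum_k\area_{\xi_k,\eta_k}$ be admissible, and put $a=\E\area(\bY)-\E\area(\bX)$. We may assume that $|a|>3\|K\|_\op$, and must show that $\min\{1,|a|\}\le43\DP$.

Write $\area(\bx)=\langle\dot\bx,Q\dot\bx\rangle$ with $Q$ symmetric, and let $P=\frac12\sum_k(\xi_k\otimes\xi_k+\eta_k\otimes\eta_k)$. By Lemma~\ref{lem:area} and closure under products,
\[
f(\bx)=\exp\big(-\lambda\langle\dot\bx,(P+iQ)\dot\bx\rangle\big),\qquad\lambda=\frac1{8\max\{1,|a|\}},
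\]
is a critic. Admissibility means that $\|SPS\|_{\tr}\le\frac12$ and $\|SQS\|_\HS^2\le\frac12$. So the trace-class operator $\Xi=S(P+iQ)S$ has $\|\Xi\|_\HS\le1$.

For $|\theta|\le\frac12$, put $R_\theta=I+\theta K$. Then $0\le R_\theta\le2I$ and $\|2\lambda R_\theta\Xi\|_\op\le\frac12$. Under the velocity law $\mathcal N(0,SR_\theta S)$, the expectation of $f$ is $e^{\psi(\theta)}$, where
\[
\psi(\theta)=-\tfrac12\tr\log(I+2\lambda R_\theta\Xi)=\frac12\sum_{n\ge1}\frac{(-2\lambda)^n}{n}\tr\big[(R_\theta\Xi)^n\big].
\]
In finite dimensions this is the usual Gaussian integral. It passes to the limit because $|f|\le1$ and $\Xi$ is trace class. The laws of $\bX$ and $\bY$ correspond to $\theta=-\frac12$ and $\theta=\frac12$.

For $n\ge2$, estimating two factors $\Xi$ in Hilbert--Schmidt norm gives
\[
\big|\tr[(R_\theta\Xi)^n]\big|\le2^n,\qquad\Big|\frac{\dd}{\dd\theta}\tr[(R_\theta\Xi)^n]\Big|\le n2^{n-1}\|K\|_\op .
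\]
For $n=1$, we have ${\rm Re}\tr(R_\theta\Xi)\le1$ and $|\tr(K\Xi)-ia|\le\frac12\|K\|_\op$. Since $\lambda\le\frac18$, it follows that ${\rm Re}\,\psi\ge-\frac14$, and that $w=\psi(\frac12)-\psi(-\frac12)$ satisfies
\[
|w+i\lambda a|\le\Big(\frac\lambda2+\frac14\sum_{n\ge2}(4\lambda)^n\Big)\|K\|_\op\le\frac32\lambda\|K\|_\op\le\frac12\lambda|a| .
\]
Thus $\frac12\lambda|a|\le|w|\le\frac3{16}$, and
\[
\DP\ge e^{-1/4}|e^w-1|\ge\frac34\cdot\frac{|w|}2\ge\frac3{128}\min\{1,|a|\}.\qedhere
\]
\end{proof}

\subsection{Two-sided formula}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:clock}, we may assume $\mu_0=0$.

\emph{Upper bound.} Let $K=A+A^*+E$ with $A$ causal, and put $\varepsilon=\delta+\|A\|_\op+\|E\|_\HS$. Since $\DP\le2$, it suffices to prove $\DP\le2\varepsilon$ when $\varepsilon\le\frac12$. Let $\bX_\pm$ be as in Theorem~\ref{thm:comparison}. Their whitened covariances are at least $\frac12I$, and differ from $I\pm\frac12K$ by $\pm\frac12E$. By Theorem~\ref{thm:comparison} and Lemma~\ref{lem:tv},
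\begin{align*}
\DP(\bX,\bY)&\le\DT(\bX,\bX_-)+\DP(\bX_-,\bX_+)+\DT(\bX_+,\bY)\\
&\le\|E\|_\HS+2\|A\|_\op+\big(\|E\|_\HS+2\delta\big)=2\varepsilon .
\end{align*}

\emph{Lower bound.} Write $D=\DP(\bX,\bY)$. We may assume $D\le\frac14$. Lemma~\ref{lem:cf} then gives $\|K\|_\op\le4D\le1$ and $\delta\le2D$. In particular $I+\frac12K\ge\frac12I$, so Lemma~\ref{lem:tv} gives
\[
\DP(\bX,\bY-\E\bY)\le D+2\delta\le5D .
\]
By Lemma~\ref{lem:lower},
\begin{equation}\label{eq:Lambda}
\min\{1,\Lambda\}\le215D .
\end{equation}
Lemma~\ref{lem:duality} now yields
\begin{equation}\label{eq:chain}
\min\{1,\delta+\|K\|_\triangle\}\le\min\{1,\delta\}+\tfrac12\|K\|_\op+3\min\{1,\Lambda\},
\end{equation}
and the right-hand side is at most $649D$.

\emph{Remaining claims.} The formula for $\DC$ is Lemma~\ref{lem:cf}. Inequalities \eqref{eq:Lambda} and \eqref{eq:chain} also hold when $D>\frac14$. The former, with $\DC\le D$, gives $\DC+\min\{1,\Lambda\}\lesssim D$. The latter, with the upper bound and Lemma~\ref{lem:cf}, gives the converse.
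\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conditioned}]
The factors $\Sigma^{-1/2}$ in $\delta$ and in \eqref{eq:matrix} can be dropped at the cost of constants depending on $\kappa$. Put $B=\Sigma_1-\Sigma_0$. The choice $L=\tri B$ gives the upper bound. Conversely, if $B=L+L^\top+E$, then $\diag B=\diag E$ and $\tri B=L+\tri E$. Hence
\[
\|\diag B\|_\HS+\|\tri B\|_\op\le\|L\|_\op+2\|E\|_\HS .
\]

If the laws of the individual increments agree, then $\mathsf m_0=\mathsf m_1$ and $\diag B=0$. Halving the index set repeatedly writes $\tri B$ as a sum of $\lceil\log_2N\rceil$ matrices. Each consists of submatrices of $B$ with disjoint rows and disjoint columns. So $\|\tri B\|_\op\le\lceil\log_2N\rceil\|B\|_\op$, and Lemma~\ref{lem:cf} completes the proof.
\end{proof}

\section{Time series with finite memory}\label{app:memory}
Write $\partial g=\E_\QQ g-\E_\PP g$ and $s_t=(Z_{t-r+1},\dots,Z_t)$. In this appendix, implied constants depend on $r$ and $\kappa$, and in the proof of (ii) also on $|\mathcal Z|$.

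\subsection{Upper bound}
\begin{proof}[Proof of Theorem~\ref{thm:memory}(i)]
Fix unit vectors $u,v$. Let $F=\langle u,U_1\cdots U_Nv\rangle$, and set $U_t=I$ for $t>N$.

\emph{Interpolation.} For $\theta\in[0,1]$, put $p_{t,\theta}^{(k)}=(1-\theta)p_t^{(k)}+\theta q_t^{(k)}$. Let $\PP_\theta$ be the Markov law of order $r$ with density $\prod_{t=1}^Np^{(r)}_{t,\theta}/p^{(r-1)}_{t-1,\theta}$. The interpolated block densities are consistent, so by induction on $t$ they are the block densities of $\PP_\theta$. Hence $\PP_\theta$ is $(r,\kappa)$-regular, $\PP_0=\PP$ and $\PP_1=\QQ$. Differentiating the density gives
\begin{equation}\label{eq:score}
\frac{\dd}{\dd\theta}\E_\theta F=\sum_{t=1}^N\partial\Big(\E_\theta[F\mid s_{t-1},s_t]-\E_\theta[F\mid s_{t-1}]\Big).
\end{equation}
Fix $\theta$. The transition densities lie in $[\kappa^2,\kappa^{-2}]$. So, for functions of at most $2r$ consecutive coordinates, the $L^p$ norms under $\PP_\theta$ and under the product of copies of $\nu$ are comparable.

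\emph{Energy bound.} For $t\ge0$, define functions of $s_t$ by
\[
u_t=\E_\theta[(U_1\cdots U_t)^*u\mid s_t],\qquad v_t=\E_\theta[U_{t+1}\cdots U_Nv\mid s_t].
\]
Since $\ell\le r$, each $U_t$ is a function of $(s_{t-1},s_t)$. The Markov property gives
\begin{gather*}
u_t=\E_\theta[U_t^*u_{t-1}\mid s_t],\qquad v_{t-1}=\E_\theta[U_tv_t\mid s_{t-1}],\\
\E_\theta[F\mid s_{t-1},s_t]-\E_\theta[F\mid s_{t-1}]=\langle u_{t-1},U_tv_t-v_{t-1}\rangle .
\end{gather*}
Conditional expectation is an orthogonal projection and $U_t$ is unitary. Therefore
\[
\E_\theta|U_tu_t-u_{t-1}|^2=\E_\theta|u_{t-1}|^2-\E_\theta|u_t|^2,\qquad
\E_\theta|U_tv_t-v_{t-1}|^2=\E_\theta|v_t|^2-\E_\theta|v_{t-1}|^2 .
\]
Let $e_t$ be the sum of these two quantities, and put $\varepsilon_t^2=e_t+\dots+e_{t+r}$. Telescoping gives $\sum_te_t\le2$, so $\sum_t\varepsilon_t^2\le2(r+1)$.

\emph{Removing the older coordinates.} Let $w$ stand for $u$ or $v$. Let $\hat w_t$ be the average of $w_t$ over its first $r-\ell$ arguments with respect to $\nu$, and put $w_t'=w_t-\hat w_t$. By unitarity,
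\[
\|w_t-U_{t+1}\cdots U_{t+r}w_{t+r}\|_{L^2(\PP_\theta)}\le\sum_{j=t+1}^{t+r}\sqrt{e_j}.
\]
The function subtracted on the left does not depend on those $r-\ell$ arguments. Among functions with this property, $\hat w_t$ is the closest to $w_t$ in $L^2(\nu^{\otimes2r})$. So $\|w_t'\|_{L^2}\lesssim\sum_{j=t+1}^{t+r}\sqrt{e_j}$. Consequently, for $t\ge1$,
\begin{equation}\label{eq:small}
\|w_{t-1}'\|_{L^2}+\|w_t'\|_{L^2}+\|U_t\hat w_t-\hat w_{t-1}\|_{L^2}\lesssim\varepsilon_t .
\end{equation}

\emph{Expansion.} We have the identity $\langle u_{t-1},U_tv_t-v_{t-1}\rangle=g_t+h_t-h_{t-1}+\rho_t$, where
\begin{gather*}
g_t=\langle\hat u_{t-1},U_t\hat v_t-\hat v_{t-1}\rangle,\qquad h_t=\langle\hat u_t,v_t'\rangle,\\
\rho_t=\langle u_{t-1}',U_tv_t-v_{t-1}\rangle+\langle U_t^*\hat u_{t-1}-\hat u_t,v_t'\rangle .
\end{gather*}
The terms $h_t$ telescope in \eqref{eq:score} and contribute nothing. Indeed, $h_N=0$ because $v_N$ is constant, and $\partial h_0=0$ because $s_0$ has the same law under $\PP$ and $\QQ$. The function $\rho_t$ depends only on $(Z_{t-r},\dots,Z_t)$. By \eqref{eq:small} it has $L^1$ norm $O(\varepsilon_t^2)$, so $|\partial\rho_t|\lesssim\omega\varepsilon_t^2$. Thus
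\begin{equation}\label{eq:derivative}
\frac{\dd}{\dd\theta}\E_\theta F=\sum_{t=1}^N\partial g_t+O(\omega).
\end{equation}
Finally, $g_t$ depends only on $(Z_{t-\ell},\dots,Z_t)$, and $\|g_t\|_{L^2}\lesssim\varepsilon_t$ because $|\hat u_{t-1}|\le1$. By the Cauchy--Schwarz inequality, $\sum_t|\partial g_t|\lesssim\alpha_\ell$. Integrating over $\theta$ proves (i).
\end{proof}

\subsection{Lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:memory}(ii)]
The upper bound is (i) with $\ell=0$. Write $D=\DP(\bX,\bY)$. We first show that
\begin{equation}\label{eq:phases}
\Big|\partial\exp\Big(i\sum_{t=1}^N\phi_t(Z_t)\Big)\Big|\le D\qquad\text{for all }\phi_1,\dots,\phi_N:\mathcal Z\to\R .
\end{equation}
Consider the maps $x\mapsto\exp(p(x)B)$ from $\mathcal Z$ to $SU(2)$, with $p$ affine and $B\in\mathfrak{su}(2)$. The velocity is constant on the $t$-th grid interval. So any finite product of these maps, evaluated at $Z_t$, is obtained in Lemma~\ref{lem:clock} from a step function supported on that interval.

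Such products are dense in a closed subgroup of $SU(2)^{\mathcal Z}$. Since $[pB,p'B']=pp'[B,B']$ and $\mathfrak{su}(2)$ is spanned by commutators, the Lie algebra of this subgroup contains $pB$ for every polynomial $p$. As $\mathcal Z$ is finite, the subgroup is all of $SU(2)^{\mathcal Z}$. Taking $(1,1)$ entries shows that $e^{i\phi_t(Z_t)}$ is a limit of critics on the finite set of possible paths. Multiplying over $t$ proves \eqref{eq:phases}.

Identify $\mathcal Z$ with a cyclic group. By \eqref{eq:phases}, every Fourier coefficient of $p_t^{(r)}-q_t^{(r)}$ has modulus at most $D$. Hence $\omega\le|\mathcal Z|^{r+1}D$.

It remains to treat $\alpha=\alpha_0$, which we may assume positive. Put $f_t=q_t^{(0)}-p_t^{(0)}$ and $b_t=\|f_t\|_{L^2}$. For a small constant $c>0$, choose
\[
\lambda=\frac c{1+\alpha},\qquad\phi_t=\frac\lambda\alpha\big(f_t-\E_\PP f_t(Z_t)\big).
\]
Then $\|\phi_t\|_\infty\lesssim\lambda b_t/\alpha$ and $\partial\phi_t=\lambda b_t^2/\alpha\ge0$. Also $\sum_t\partial\phi_t=\lambda\alpha$ and $\E_\theta\phi_t=\theta\,\partial\phi_t$.

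Under $\PP_\theta$, the conditional density of $s_{t+r}$ given the past up to time $t$ is at least $\kappa^{2r}$. This Doeblin condition gives $|{\rm Cov}_\theta(\phi_s,\phi_t)|\lesssim\gamma^{|t-s|}\|\phi_s\|_\infty\|\phi_t\|_\infty$ for some $\gamma=\gamma(r,\kappa)<1$. So, for every interval $J$ of times,
\[
\E_\theta\Big|\sum_{t\in J}\phi_t(Z_t)\Big|\lesssim\lambda+\lambda\alpha=c .
\]
Apply \eqref{eq:derivative} with $m=1$, $\ell=0$, $u=v=1$ and $U_t=e^{i\phi_t(Z_t)}$. Now $\hat u_t$ and $\hat v_t$ are constants, and by the last display both equal $1+O(c)$. Therefore
\[
\partial g_t=(1+O(c))\,\partial e^{i\phi_t}=(1+O(c))\,i\,\partial\phi_t+O\big(\lambda^2b_t^3/\alpha^2\big).
\]
Since $\sum_tb_t^3\le\alpha^3$ and $\lambda\le c$, we get ${\rm Im}\sum_t\partial g_t\ge\frac12\lambda\alpha$ when $c$ is small enough. Integrating \eqref{eq:derivative} and using \eqref{eq:phases} gives $\frac12\lambda\alpha\le D+O(\omega)\lesssim D$. Thus $\min\{1,\alpha\}\lesssim D$.
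\end{proof}

\section{Calculations for the examples}\label{app:examples}
The first column of Table~\ref{tab:examples} follows from Lemma~\ref{lem:cf}. The last column uses \cite[Theorem~1.1]{dmr}: centred Gaussian laws with positive definite covariances satisfy $\DT\asymp\min\{1,\|\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I\|_\HS\}$.

\textbf{Fractional Brownian motion.} Put $h=\frac12+\epsilon$. After a common rescaling, $\Sigma_0=I$. We have $\Sigma_1=N^{-2\epsilon}(I+B)$ in case (a) and $\Sigma_1=I+B$ in case (b). Here $B_{jj}=0$ and $B_{jk}=\rho(|j-k|)$ for $j\ne k$, with
\[
\rho(k)=\tfrac12\big((k+1)^{2h}-2k^{2h}+(k-1)^{2h}\big).
\]
We have $\rho(1)=2^{2\epsilon}-1$. For $k\ge2$, we have $\rho(k)=2h\epsilon\,\tau^{2\epsilon-1}$ for some $\tau\in(k-1,k+1)$. So $\rho(k)$ has the sign of $\epsilon$, and $|\rho(k)|\asymp|\epsilon|/k$ for $1\le k<N$. Bounding by row and column sums, and testing on the constant vector, gives
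\[
\|B\|_\op\asymp\|\tri B\|_\op\asymp|\epsilon|\log N,\qquad\text{while}\qquad\|B\|_\HS\asymp|\epsilon|\sqrt N .
\]
In case (a), the diagonal entries of $\Sigma_1-\Sigma_0$ have modulus $|N^{-2\epsilon}-1|\asymp|\epsilon|\log N$. Corollary~\ref{cor:conditioned} gives both rows.

\textbf{Jump in the spectrum.} The Toeplitz matrix $B$ has symbol $\frac\pi2\,{\rm sign}(\cos\theta)$. Thus $1\le\|B\|_\op\le\frac\pi2$ and $\|B\|_\HS\asymp\sqrt N$. For the unit vector with entries $w_j=i^j/\sqrt N$,
\[
|\langle w,(\tri B)w\rangle|=\sum_{k<N,\ k\text{ odd}}\frac{1-k/N}{k}\asymp\log N .
\]
With the upper bound from the proof of Corollary~\ref{cor:conditioned}, this gives $\|\tri B\|_\op\asymp\log N$.

\textbf{Correlation at one lag.} Let $\nabla$ be the matrix taking values to increments, with initial value $0$. Then $\Sigma=\nabla\Sigma'\nabla^\top$, where the average covariance $\Sigma'$ of the values has eigenvalues in $[\frac34,\frac54]$. The matrix $\Sigma^{-1/2}\nabla\Sigma'^{1/2}$ is orthogonal. Put $B_{ij}=\mathbf 1_{|i-j|=k}$. Then $\|K\|_\op\asymp\epsilon$ and $\|K\|_\HS\asymp\epsilon\sqrt N$. By \eqref{eq:matrix},
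\[
\|K\|_\triangle\asymp\min\big\{\|L'\|_\op+\|E\|_\HS:\ \epsilon B=L'+L'^\top+E,\ \ \nabla L'\nabla^\top\text{ strictly upper triangular}\big\}.
\]

For $k\ge2$, take $L'_{ij}=\epsilon\mathbf 1_{j-i=k}$ and $E=0$. The matrix $\nabla L'\nabla^\top$ is supported where $j-i\ge k-1\ge1$. Hence $\|K\|_\triangle\asymp\epsilon$.

For $k=1$, let $L=\nabla L'\nabla^\top$ be strictly upper triangular. Then $L'_{ij}=\sum_{a\le i,\,b\le j}L_{ab}$ takes a common value $c_j$ for all $i\ge j-1$. The vector $(c_j)$ is the last row of $L'$, so its length is at most $\|L'\|_\op$. The $(j-1,j)$ entry of the constraint reads $\epsilon=c_j+c_{j-1}+E_{j-1,j}$. Taking $\ell^2$ norms over $j$ gives $\epsilon\sqrt{N-1}\le2\|L'\|_\op+\|E\|_\HS$. Hence $\|K\|_\triangle\asymp\epsilon\sqrt N$.

\end{document}
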